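\documentclass[reqno,a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\W}{\mathcal W}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\epsilon}{\varepsilon}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[A comparison proof for the Wasserstein projections]{A comparison proof of the Lipschitz bounds for Wasserstein projections in the convex order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Jourdain, Margheriti and Pammer showed that, on the real line, both Wasserstein projections in the convex order are Lipschitz continuous for every index $p\in[1,\infty)$. We give a one-page proof of their theorem. The slope of the convex hull, which defines the projections, preserves order and integrals and commutes with the addition of constants. By an argument of Crandall and Tartar, nothing else is needed. The proof applies directly to arbitrary measures with finite $p$-th moment. As a complement, we find the optimal constants for every $p$.
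\end{abstract}

\maketitle

\section{Introduction and main result}

Let $p\in[1,\infty)$ and let $\mathcal P_p(\R)$ be the set of probability measures on $\R$ with finite $p$-th moment, equipped with the Wasserstein distance $\W_p$. We write $\mu\le_c\nu$ when $\int\theta\,d\mu\le\int\theta\,d\nu$ for every convex $\theta\colon\R\to\R$. To turn an arbitrary pair $(\mu,\nu)$ into an ordered one, Alfonsi, Corbetta and Jourdain \cite{ACJ} considered the problems
\begin{equation}\label{eq:problems}
\min\{\W_p(\mu,\eta)\colon\eta\le_c\nu\}\quad\text{and}\quad\min\{\W_p(\eta,\nu)\colon\mu\le_c\eta\}.
\end{equation}
They are solved, for all $p$ at once and uniquely when $p>1$, by the \emph{Wasserstein projections} $\I(\mu,\nu)$ and $\J(\mu,\nu)$, whose definition is recalled in \eqref{eq:def}. The purpose of this note is to give a short and elementary proof of the following result of Jourdain, Margheriti and Pammer \cite[Theorem 1.1]{JMP}.

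\begin{theorem}[Lipschitz continuity]\label{thm:main}
Let $p\in[1,\infty)$ and $\mu,\nu,\mu',\nu'\in\mathcal P_p(\R)$. Then
\begin{align}
\W_p(\I(\mu,\nu),\I(\mu',\nu'))&\le 2\W_p(\mu,\mu')+\phantom{2}\W_p(\nu,\nu'),\label{eq:I}\\
\W_p(\J(\mu,\nu),\J(\mu',\nu'))&\le\phantom{2}\W_p(\mu,\mu')+2\W_p(\nu,\nu').\label{eq:J}
\end{align}
\end{theorem}

\subsection{Discussion on earlier proofs and related results}
As observed in \cite{JMP}, the whole difficulty is to show that one operator $T$ is non-expansive in $L^p(0,1)$. This operator sends a function to the slope of the convex hull of its primitive, and is known in statistics as isotonic regression. In \cite{JMP}, step functions are treated by an induction, each step of which requires a case analysis. A first approximation reaches c\`adl\`ag functions. A second one reaches measures with unbounded support, and uses a separate proof that $\I$ and $\J$ are continuous, based on the stability of weak optimal transport.

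The closest other result is due to Natile and Savar\'e \cite[Theorem 3.1]{NS}. In their study of sticky particles, they identify $T$ on $L^2(0,1)$ with the orthogonal projection onto the non-decreasing functions, and prove that it is non-expansive for every convex cost, hence for every $L^p$ norm. Theorem \ref{thm:main} can also be derived from their result. This variational route uses the shape of the convex hull away from the contact set and an integration by parts; see \cite[Lemma 3.1]{Si} for a compact account of the quadratic case. For vectors, Yang and Barber \cite{YB} characterise the norms in which isotonic regression is non-expansive. Finally, Kim, Kim and Natale \cite[Section 4]{KKN} reprove \eqref{eq:I}, and \eqref{eq:J} for absolutely continuous $\nu,\nu'$, through metric extrapolation. Their argument is limited to $p=2$.

Our proof works on $L^1(0,1)$ from the start. It needs no discretisation, no density argument, no variational characterisation of $T$ and no description of the contact set. It rests on the three properties in Lemma \ref{lem:T}, which are classical for isotonic regression (see \cite{RWD,Sc}) and which we check from the definition in a few lines. We then apply $T$ to the maximum of two functions. This is the device by which Crandall and Tartar \cite{CT} showed that maps preserving order and integrals are non-expansive in $L^1$. The passage to $L^p$ through truncations is familiar from the work of Brezis and Strauss \cite{BS} and of B\'enilan and Crandall \cite{BC}. Thus neither the inequality for $T$ nor these tools are new. Our contribution is to notice that together they replace all the technical steps described above.

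\subsection{Wasserstein projections and quantile functions}
We write $L^p$ for $L^p(0,1)$, $\|\cdot\|_p$ for its norm, $\int f$ for $\int_0^1f(u)\,du$, and $x^+:=\max(x,0)$. In terms of the quantile functions $F_\mu^{-1}(u):=\inf\{x\colon\mu((-\infty,x])\ge u\}$, the Wasserstein distance is
\begin{equation}\label{eq:W}
\W_p(\mu,\nu)=\|F_\mu^{-1}-F_\nu^{-1}\|_p.
\end{equation}
Given $f\in L^1$ with primitive $F(u):=\int_0^uf(v)\,dv$, let $\co(F)$ be the largest convex function below $F$ on $[0,1]$, and denote its left-hand derivative by
\[
Tf(u):=\partial_-\co(F)(u),\qquad u\in(0,1).
\]
As in \cite{JMP}, the projections are defined, also for $p=1$, by the formulas of \cite[Theorem 2.6 and Proposition 4.2]{ACJ}:
\begin{equation}\label{eq:def}
F_{\I(\mu,\nu)}^{-1}=F_\mu^{-1}-Tf,\qquad F_{\J(\mu,\nu)}^{-1}=F_\nu^{-1}+Tf,\qquad\text{where }f:=F_\mu^{-1}-F_\nu^{-1}.
\end{equation}
We use nothing about optimal transport beyond \eqref{eq:W} and \eqref{eq:def}.

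\subsection{On the optimal constants}
By \cite[Examples 1.2 and 1.3]{JMP}, the factors $1$ in Theorem \ref{thm:main} are optimal for all $p$, and the factors $2$ are optimal for $p=1$. For $p=2$, the factor $2$ in \eqref{eq:I} can be replaced by $1$, see \cite[Corollary 2.3]{AJ} and \cite[Proposition 2]{KKN}. The general answer is given by
\[
c_p:=\sup\bigl\{\|X-\E X\|_p\colon X\text{ a real random variable with }\|X\|_p=1\bigr\}\in[1,2].
\]
One has $c_1=2$, $c_2=1$ and, by interpolation, $c_p<2$ for $p>1$. The exact value was computed by Franchetti \cite{Fr}, see also \cite{Pi,SS}. The following variant of \cite[Example 1.3]{JMP} shows how this constant arises.

\begin{example}\label{ex:sharp}
Let $X$ have law $\eta\in\mathcal P_p(\R)$. The primitive of $-F_\eta^{-1}$ is concave, so its convex hull is its chord and $T(-F_\eta^{-1})=-\E X$. By \eqref{eq:def}, $\I(\delta_0,\eta)=\delta_{\E X}$ and $\J(\delta_0,\eta)$ is the law of $X-\E X$. Since $\I(\eta,\eta)=\eta$ and $\J(\delta_0,\delta_0)=\delta_0$,
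\[
\W_p(\I(\eta,\eta),\I(\delta_0,\eta))=\W_p(\J(\delta_0,\eta),\J(\delta_0,\delta_0))=\|X-\E X\|_p,
\]
whereas $\W_p(\eta,\delta_0)=\|X\|_p$. Neither factor $2$ can therefore be lowered below $c_p$.\hfill$\Diamond$
\end{example}

\begin{proposition}\label{prop:sharp}
For every $p\in[1,\infty)$, both \eqref{eq:I} and \eqref{eq:J} hold with $c_p$ in place of $2$.
\end{proposition}

This complement is proved in Section \ref{sec:sharp} and plays no role in the proof of Theorem \ref{thm:main}.

\section{Proof of Theorem \ref{thm:main}}

We state two facts about $T$, deduce the theorem, and then prove them.

\begin{lemma}\label{lem:T}
Let $f,g\in L^1$ and $t\in\R$. Then
\begin{itemize}
\item[(a)] $T(f+t)=Tf+t$;
\item[(b)] $Tf\in L^1$ and $\int Tf=\int f$;
\item[(c)] $f\le g$ implies $Tf\le Tg$.
\end{itemize}
\end{lemma}

\begin{proposition}\label{prop:T}
For $p\in[1,\infty)$ and $f,g\in L^p$, we have $\|Tf-Tg\|_p\le\|f-g\|_p$.
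\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
This reduction is the one in \cite{JMP}. Put $f:=F_\mu^{-1}-F_\nu^{-1}$ and $g:=F_{\mu'}^{-1}-F_{\nu'}^{-1}$. By \eqref{eq:W} and \eqref{eq:def},
\begin{align*}
\W_p(\I(\mu,\nu),\I(\mu',\nu'))&\le\W_p(\mu,\mu')+\|Tf-Tg\|_p,\\
\W_p(\J(\mu,\nu),\J(\mu',\nu'))&\le\W_p(\nu,\nu')+\|Tf-Tg\|_p,
\end{align*}
and Proposition \ref{prop:T} gives $\|Tf-Tg\|_p\le\|f-g\|_p\le\W_p(\mu,\mu')+\W_p(\nu,\nu')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:T}]
Let $F$ and $G$ be the primitives of $f$ and $g$.

(a) Adding a linear function to $F$ adds the same function to $\co(F)$.

(b) Let $\epsilon>0$. As $F$ is continuous, the affine function $F(0)-\epsilon-Ku$ lies below $F$ on $[0,1]$ for $K$ large, so that
\[
F(0)-\epsilon-Ku\le\co(F)(u)\le F(u).
\]
Hence $\co(F)$ is continuous at $0$ and agrees with $F$ there. The same holds at $1$. Now let $a\downarrow0$ and $b\uparrow1$ in $\int_a^bTf=\co(F)(b)-\co(F)(a)$. Monotone convergence applies, because the non-decreasing function $Tf$ has constant sign near each endpoint.

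(c) Suppose that $Tf(u)>Tg(u)$ for some $u\in(0,1)$. By (a), we may subtract a common constant from $f$ and $g$ and assume $Tf(u)>0>Tg(u)$. Since $\min F\le\co(F)\le F$, every minimiser of $F$ minimises the convex function $\co(F)$, and so lies in $[0,u)$ because $Tf(u)>0$. Likewise, every minimiser of $G$ lies in $[u,1]$ because $Tg(u)<0$. Let $a$ minimise $F$ and $b$ minimise $G$. Then $a<u\le b$ and $b$ does not minimise $F$, which gives the contradiction
\[
0<F(b)-F(a)=\int_a^bf\le\int_a^bg=G(b)-G(a)\le0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:T}]
Let $t\ge0$ and $h:=\max(f,g+t)$. By (a) and (c), $Th\ge\max(Tf,Tg+t)$. Hence, by (b),
\[
\int(Tf-Tg-t)^+\le\int(Th-Tg-t)=\int(h-g-t)=\int(f-g-t)^+.
\]
Adding the same inequality with $f$ and $g$ exchanged, we get
\[
\int(|Tf-Tg|-t)^+\le\int(|f-g|-t)^+.
\]
For $p=1$, take $t=0$. For $p>1$, integrate against $p(p-1)t^{p-2}\,dt$ on $(0,\infty)$, and use Tonelli's theorem and the identity $\int_0^\infty(|x|-t)^+\,p(p-1)t^{p-2}\,dt=|x|^p$.
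\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{sec:sharp}

Since $c_1=2$, we may assume $p>1$. The gain comes from estimating $Rf:=f-Tf$ without the triangle inequality.

\begin{lemma}\label{lem:R}
For $p\in(1,\infty)$ and $f,g\in L^p$, we have $\|Rf-Rg\|_p\le c_p\|f-g\|_p$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
The formulas \eqref{eq:def} also read $F_{\I(\mu,\nu)}^{-1}=F_\nu^{-1}+Rf$ and $F_{\J(\mu,\nu)}^{-1}=F_\mu^{-1}-Rf$. By Lemma \ref{lem:R}, $\I$ is $c_p$-Lipschitz in $\mu$ and $\J$ is $c_p$-Lipschitz in $\nu$. By Theorem \ref{thm:main}, each is $1$-Lipschitz in its other argument. It remains to change one argument at a time.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:R}]
As $T0=0$, Proposition \ref{prop:T} shows that $Tf,Tg\in L^p$. Put $s:=Tf-Tg$ and $r:=Rf-Rg$, so that $s+r=f-g$.

\emph{Step 1.} Let $\epsilon\in(0,1)$. By the proof of Lemma \ref{lem:T}(b), the primitive of $Tf+\epsilon Rf$ is $(1-\epsilon)\co(F)+\epsilon F$. It lies between $\co(F)$ and $F$, so its convex hull is $\co(F)$, and $T(Tf+\epsilon Rf)=Tf$. The same holds for $g$. Proposition \ref{prop:T} thus yields $\|s\|_p^p\le\|s+\epsilon r\|_p^p$, and differentiating at $\epsilon=0$ gives
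\begin{equation}\label{eq:sign}
\int\sgn(s)|s|^{p-1}r\ge0.
\end{equation}

\emph{Step 2.} We test the definition of $c_p$ on two-point laws, which are known to be extremal \cite{Pi,SS}. Let $\phi(x):=c_p^p|1+x|^p-|x|^p$. For $x<0<y$, let $Z$ be centred with values in $\{x,y\}$. Then $\|Z\|_p\le c_p\|1+Z\|_p$, that is $\E\phi(Z)\ge0$, that is $\phi(x)/x\le\phi(y)/y$. Hence $\kappa:=\sup_{x<0}\phi(x)/x$ is finite and $\phi(x)\ge\kappa x$ for all $x\in\R$. Moreover, $\kappa\ge-\phi(-1)=1$. Taking $x=r/s$ and multiplying by $|s|^p$, we obtain
\[
c_p^p|s+r|^p-|r|^p\ge\kappa\sgn(s)|s|^{p-1}r
\]
where $s\ne0$. This also holds where $s=0$, because $c_p\ge1$. We integrate and conclude by \eqref{eq:sign}.
\end{proof}

\end{document}
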